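# Membership Queries Cannot Be Delegated to an Untrusted Prover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PAC verification, a verifier with limited access to data learns with the help of an untrusted prover. For several classes that are agnostically learnable with membership queries, an efficient prover can make all of the queries, and the verifier needs only random examples. With an inefficient prover, this is possible for every class. We ask whether an efficient prover can take over the queries of every efficient agnostic learner.

We show that it cannot, and that the prover may save the verifier almost nothing. Assuming one-way functions, for every $\delta>0$ we construct a class of Boolean functions on $\{0,1\}^n$ that is agnostically learnable under the uniform distribution in polynomial time with $n^{1+\delta}$ queries. In every doubly efficient verification protocol for this class, the verifier must itself make $n^{1-\delta}$ queries. This holds with any polynomial number of random examples and rounds, for every approximation factor, and even if soundness is required only against efficient provers. Under subexponential hardness, the two bounds match up to polylogarithmic factors.

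We also show, under the strong RSA assumption, that random examples do not suffice even for verifying a nonadaptive learner.

## 1 Introduction

Running an experiment on an input of one's choice usually costs far more than observing data as it arrives. In learning theory this is the difference between membership queries and random examples, and queries can make a learning problem computationally much easier. A party that holds only random examples may therefore want to hire someone else to run the experiments. If the contractor returns an accurate model, random examples will confirm it. The hard case is a report that no model in the agreed class does much better than the one supplied, since a dishonest contractor could say the same.

Goldwasser, Rothblum, Shafer, and Yehudayoff [GRSY21] formalized this task as *PAC verification*. They showed that, for Fourier-sparse functions, an efficient prover with membership queries can convince an efficient verifier that sees only random examples. Canetti and Karchmer [CK21] gave protocols of this kind that also hide what is being learned, and Gur et al. [GJK+24] gave protocols for heavy Fourier characters, juntas, and $\mathsf{AC}^0[2]$. The common method is to hide the verifier's examples among the learner's queries, which depends on the query pattern of the particular learner. Gur et al. also showed that $O(1/\varepsilon)$ labeled examples suffice for an *arbitrary* class if the honest prover is computationally unbounded.

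These results leave the general question open:

> *If a class can be agnostically learned efficiently with membership queries, can an efficient untrusted prover make those queries on behalf of the learner?*

There is reason to hope so. An agnostic learner already tolerates adversarial labels, so a prover that lies rarely would seem to be harmless. A prover that lies often should be caught by a few spot checks.

### 1.1 This work

We answer the question negatively, even when the verifier may make membership queries of its own. For the class we construct, the verifier needs nearly as many queries as it would need to learn alone. To our knowledge, no lower bound that grows with the dimension was previously known in this setting.

#### 1.1.1 Defining the task

The ground truth is an arbitrary function $f:\{0,1\}^n\to\{0,1\}$, and error is measured under the uniform distribution. Let $\mathrm{opt}(f)$ be the least error of a function in the class.

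**Definition 1.1 (Doubly efficient PAC verification, informal).** A polynomial-time prover with query access to $f$ interacts with a polynomial-time verifier that has random examples and $k$ queries. With the honest prover, the verifier should output a hypothesis of error at most $\alpha\cdot\mathrm{opt}(f)+\varepsilon$. With a cheating prover, it should either output such a hypothesis or reject.

#### 1.1.2 Our results

**A nearly tight lower bound.** Our main result is the following.

**Theorem 1.2 (Theorems 4.1 and 5.1, informal).** *Assume that one-way functions exist. For every $\delta>0$ there is a class of polynomial-time computable functions such that:*

1. *A polynomial-time learner achieves error $(1+n^{-\Omega(1)})\cdot\mathrm{opt}(f)+\varepsilon$, for every $f$ and $\varepsilon>0$, using $n^{1+\delta}$ queries in two rounds.*
2. *For every $\alpha\ge1$ and every constant $\varepsilon<1/2$, the verifier in any doubly efficient PAC verification protocol makes at least $n^{1-\delta}$ queries.*

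*With subexponentially secure one-way functions, the bounds become $n\cdot\mathrm{polylog}\,n$ and $n/\mathrm{polylog}\,n$, and the learner's factor is $1+o(1)$.*

In particular, the learner achieves the usual guarantee $\mathrm{opt}(f)+\varepsilon$ for every constant $\varepsilon$. The lower bound allows private coins and any polynomial amount of interaction. Our cheating prover runs in polynomial time, and it causes the verifier to output a nearly useless hypothesis although $f$ belongs to the class.

**Nonadaptive learners.** Under a stronger assumption, one round of queries is already too much to delegate.

**Theorem 1.3 (Theorem 6.1, informal).** *Under the strong RSA assumption, there is a class with an efficient nonadaptive agnostic learner and no doubly efficient verification protocol from random examples.*

#### 1.1.3 Our techniques

Hiding a secret key at a few special inputs does not help an agnostic learner, because noise can erase those inputs. We need an encoding of the key that survives a nearly $1/2$ fraction of errors fixed in advance, and that is nevertheless defeated by a few lies chosen during the interaction.

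**Hiding a secret in a slope.** We partition a set of addresses into small secret cells. Each address stores the list of addresses in its cell and one point on a line. The lines of different cells have independent offsets and a common secret slope. Thus one address says nothing about the slope, while two addresses of the same cell determine it.

The cheating prover answers truthfully at the *first* address it is asked about in each cell, and then rotates the line around that point. Random examples never reveal the rotation, since a cell containing an example can only be found through that example.

**Making the lies rare.** One query to a second address could reveal the rotation. We therefore use $L$ independent partitions, called directions, and let the secret be the sum of their $L$ slopes. The prover rotates lines in one random direction. We show that its answers carry no information about this direction, and that $k$ queries by the verifier test at most $k$ directions.

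**Decoding from heavy noise.** With noise near $1/2$, the learner obtains only a list of candidates for each slope, and it cannot try all combinations of $L$ lists. The true contents of one random address resolve most of the lists at once, because a random point on the true line rarely lies on another popular line. The cheating prover escapes this argument by choosing its false line after seeing that point.

**Avoiding circularity.** The partitions and lines are generated from a pseudorandom seed, and they cannot safely encode that same seed. We divide the domain into levels, each of which encodes the seed of the level below. The masses of the levels decrease geometrically, so giving up on the highest decodable level costs only a $1+o(1)$ factor.

### 1.2 Related work

Lower bounds on the verifier's sample complexity appear in [GRSY21, MS23, BDF26]. They are information-theoretic and concern settings in which the data distribution is unknown. In our setting, the general protocol of [GJK+24] rules out such bounds, so an argument must use the efficiency of the honest prover.

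A cheating prover that runs the honest prover on counterfeit data is a standard device for lower bounds [CG18, GRSY21, CLW25]. Our counterfeit has to be built during the interaction, so that it agrees with examples that the prover cannot see.

Feldman [Fel09] showed that membership queries add no power in distribution-free agnostic learning, and that they do add power under the uniform distribution if one-way functions exist. We borrow from that work the use of a sequence of seeds to avoid circularity. Selecting a polynomial from a list by its value at a random point is an idea of Sudan, Trevisan, and Vadhan [STV01]. The difference between corruptions made in advance and corruptions made online has been studied in property testing [KRV22, KLR25].

Chen, Kalai, and Xi [CKX26] construct doubly efficient proofs for oracle computations whose output is unchanged when a small fraction of the oracle's *answers* are modified. Our result shows that tolerating a fixed corruption of the *oracle* is no substitute for their hypothesis. Other protocols change the model, by rewinding the prover [GKRX26] or by adding a competing prover [CLW25].

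### 1.3 Organization

Section 2 gives the definitions, and Section 3 develops the encoding and its decoder. Section 4 defines the class and its learner. Section 5 proves the lower bound. Section 6 treats nonadaptive learners and discusses the limits of the result.

## 2 Framework for verifying query learners

All objects are indexed by a security parameter $\lambda$, which is even and sufficiently large. We write $\mathrm{negl}$ for a quantity that is $\lambda^{-\omega(1)}$. For Boolean functions $f,h$ on the same domain, let
$$\mathrm{err}(h,f)=\Pr_x[h(x)\ne f(x)],\qquad \mathrm{corr}(h,f)=1-2\,\mathrm{err}(h,f),$$
where $x$ is uniform. For a class $\mathcal C$ on $\{0,1\}^n$, let $\mathrm{opt}(f)=\min_{\phi\in\mathcal C}\mathrm{err}(\phi,f)$. A *random example* is a pair $(x,f(x))$ with $x$ uniform. A *query* returns $f(x)$ for a chosen $x$.

**Definition 2.1 (Query learner).** An *$(\alpha,q)$-learner* for $\mathcal C$ receives $\varepsilon>0$, random examples, and query access to an arbitrary $f$. It runs in time $\mathrm{poly}(n,1/\varepsilon)$ and makes at most $q$ queries. With probability at least $2/3$, it outputs a circuit $h$ satisfying
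$$\mathrm{err}(h,f)\le\alpha\cdot\mathrm{opt}(f)+\varepsilon.\tag{1}$$

**Definition 2.2 (Doubly efficient PAC verification [GRSY21, GJK+24]).** An *$(\alpha,\varepsilon,k)$-verification protocol* for $\mathcal C$ is a pair $[\mathcal P,\mathcal V]$ of interactive randomized algorithms running in time $\mathrm{poly}(n)$. The prover has query access to $f$. The verifier has random examples, makes at most $k$ queries, and either rejects or outputs a circuit $h$. For every $f$, the following hold.

- *Completeness.* With $\mathcal P$, the verifier outputs an $h$ satisfying (1) with probability at least $2/3$.
- *Soundness.* With any polynomial-time $\mathcal P^*$ that has query access to $f$, the verifier outputs an $h$ violating (1) with probability at most $1/3$.

Soundness is usually required against unbounded provers. Our weaker requirement makes the lower bound stronger.

## 3 Tools for the construction

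Throughout, let $\eta=1/(16\lambda)$ and $\theta=\eta/(2\lambda)$.

### 3.1 Local list decoding

We use the Goldreich–Levin algorithm [GL89] with a standard refinement based on error-correcting codes (see [Gol01, Section 2.5]). We include the proof because we need the number of queries to be linear in $|J|$.

**Lemma 3.1 (Local list decoding).** *There are an integer $\ell=\Theta(\lambda^3)$ and a randomized polynomial-time algorithm with the following property. Given $J\subseteq[m]$ and query access to $g:\{0,1\}^m\to\{0,1\}$, it makes $O(|J|\ell)$ nonadaptive queries and outputs at most $\ell$ strings. For each $M\in\{0,1\}^m$ with $\mathrm{corr}(g,\langle M,\cdot\rangle)\ge\eta$, the output contains the restriction $M_J$ with probability at least $1-2^{-\lambda}$.*

*Proof.* Fix a family of binary linear codes of constant rate that can be efficiently decoded from a constant fraction $\zeta$ of errors [Jus72]. Bit $j$ of the encoding of $M_J$ equals $\langle M,v_j\rangle$ for a known vector $v_j$. Let $t$ be the least integer with $2^t-1\ge2/(\zeta\eta^2)$.

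Choose $r_1,\dots,r_t$ uniformly. For each nonempty $S\subseteq[t]$, put $r_S=\sum_{i\in S}r_i$ and query $g(r_S+v_j)$ for all $j$. Each of the $2^t$ guesses for $(\langle M,r_i\rangle)_{i\le t}$ determines guesses for all $\langle M,r_S\rangle$. For each guess, estimate bit $j$ by the majority over $S$ of $g(r_S+v_j)+\langle M,r_S\rangle$, and decode the resulting word.

The $r_S$ are uniform and pairwise independent. For the correct guess, Chebyshev's inequality shows that each estimate is wrong with probability at most $1/(\eta^2(2^t-1))\le\zeta/2$. By Markov's inequality, decoding succeeds with probability at least $1/2$. Repeat $\lambda$ times and set $\ell=\lambda2^t$. ∎

### 3.2 Tables

Let $D=2^d$ be the least power of two with $D\ge2\ell^2/\theta^3$, so that $D=\Theta(\lambda^{12})$. Identify $\mathbb F=\mathrm{GF}(2^\lambda)$ with $\{0,1\}^\lambda$, and let $X\subseteq\mathbb F$ consist of its first $D$ elements, called *positions*. Let $W=\{0,1\}^\lambda$ be the set of *addresses*.

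**Definition 3.2 (Table).** A *table with $L$ directions* consists of the following components for each $i\in[L]$:

- a bijection $\pi_i:\{0,1\}^{\lambda-d}\times X\to W$;
- an *offset* function $a_i:\{0,1\}^{\lambda-d}\to\mathbb F$;
- a *slope* $s_i\in\mathbb F$.

If $w=\pi_i(c,x)$, we say that $w$ has position $x$ in direction $i$, and we set
$$\mathrm{cell}_i(w)=(\pi_i(c,x'))_{x'\in X},\qquad \mathrm{tag}_i(w)=a_i(c)+x\,s_i.$$
The *message* at $w$ is $M(w)=(\mathrm{cell}_i(w),\mathrm{tag}_i(w))_{i\in[L]}$, a string of $m=L(D+1)\lambda$ bits. The *function* of the table is $(w,r)\mapsto\langle M(w),r\rangle$ on $W\times\{0,1\}^m$. Its *payload* is $\sum_i s_i$. An *ideal table* has independent, uniformly random components.

**Definition 3.3 (Admissible number of directions).** An efficiently computable $L=L(\lambda)$ with $\lambda\le L\le2^{o(\lambda)}$ is *admissible* if there is a map from seeds $K\in\mathbb F$ to tables $\mathrm{Tab}(K)$ such that:

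1. Given $K$, all of $\pi_i,\pi_i^{-1},a_i,s_i$ can be evaluated in time $\mathrm{poly}(L)$.
2. Every $\mathrm{poly}(L)$-time algorithm with oracle access to these components distinguishes $\mathrm{Tab}(K)$, for uniform $K$, from an ideal table with advantage $\mathrm{negl}$.

**Fact 3.4.** *If one-way functions exist, then $L=\lambda^C$ is admissible for every integer constant $C\ge1$. If subexponentially secure one-way functions exist, then $L=2^{\lceil\lambda^c\rceil}$ is admissible for some constant $c>0$.*

Indeed, one-way functions give pseudorandom functions [HILL99, GGM86]. These give permutations that are pseudorandom even with access to their inverses [LR88]. The same constructions turn subexponential security into subexponential security, possibly with a smaller exponent.

We fix an admissible $L$ from here through Section 5.

### 3.3 Payload recovery

**Lemma 3.5 (Payload recovery).** *Algorithm 1 makes $O(L\lambda^{21})$ queries in two rounds and runs in time $\mathrm{poly}(L)$. For every table whose function has correlation at least $2\eta$ with $g$, the output contains the payload of that table with probability at least $1-3/\lambda$.*

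*Proof.* Let $C=\lceil\log_\lambda L\rceil$ and $R=4C+1$.

> **Algorithm 1: payload recovery from $g:W\times\{0,1\}^m\to\{0,1\}$**
>
> 1. Choose coins for the decoder of Lemma 3.1, once for $J=[m]$ and once for each of the $L$ tag fields. Applied to $g(w,\cdot)$, these coins define a list $\Lambda(w)$ of messages and lists $\Lambda_i(w)$ of tags for every address $w$. Lists are computed only when needed.
> 2. Draw $2\lambda/\eta$ uniform addresses, called *centers*, and compute $\Lambda(w)$ for each.
> 3. For each center $w$, each $\widehat M\in\Lambda(w)$, and each $i\in[L]$, compute a *vote* as follows.
>    - Read the claimed cell $(w_x)_{x\in X}$ and tag $y$ for direction $i$ from $\widehat M$. Vote $\bot$ unless there is exactly one $x_0$ with $w_{x_0}=w$.
>    - Compute $\Lambda_i(w_x)$ for all $x\in X$. Call a line $x\mapsto a+x\sigma$ *popular* if $a+x\sigma\in\Lambda_i(w_x)$ for at least $\theta D$ positions $x$.
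>    - If exactly one popular line passes through $(x_0,y)$, vote for its slope. Otherwise vote $\bot$.
> 4. For every $R$-tuple of pairs $(w,\widehat M)$ whose votes have a majority value $\widehat s_i\ne\bot$ in each direction $i$, output $\sum_i\widehat s_i$.

Step 2 is the first round and uses $O(\lambda^2\cdot m\ell)=O(L\lambda^{18})$ queries. Step 3 is the second round and uses $O(\lambda^2\cdot\ell\cdot LD\cdot\lambda\ell)=O(L\lambda^{21})$ queries. A popular line through $(x_0,y)$ is determined by one further listed point, so votes can be computed efficiently. Step 4 examines $\lambda^{O(C)}=\mathrm{poly}(L)$ tuples.

Call an address $w$ *good* if $M(w)\in\Lambda(w)$ and $\mathrm{tag}_i(w)\in\Lambda_i(w)$ for all $i$. By averaging, $g(w,\cdot)$ has correlation at least $\eta$ with $\langle M(w),\cdot\rangle$ for at least an $\eta$ fraction of the addresses. Each such address fails to be good with probability at most $(L+1)2^{-\lambda}$. By Markov's inequality, at least an $\eta/2$ fraction of all addresses are good, except with probability $\mathrm{negl}$. Fix coins for which this holds.

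**Claim 3.6.** *For each $i$ and a uniformly random good address $w$, the vote of $(w,M(w))$ in direction $i$ differs from $s_i$ with probability at most $1/\lambda$.*

*Proof.* We show that each cell in direction $i$ contains at most $\theta D$ good addresses with a wrong vote. This is immediate if the cell contains fewer than $\theta D$ good addresses. Otherwise its true line is popular, and a vote can be wrong only at a position where another popular line meets the true one.

The lists of the cell contain at most $\ell D$ points. Each popular line contains at least $\theta D(\theta D-1)\ge(\theta D)^2/2$ ordered pairs of distinct listed points, and no pair belongs to two lines. Hence there are at most $2\ell^2/\theta^2\le\theta D$ popular lines. Each false one meets the true line at most once, which gives the bound for the cell.

The probability in the claim is therefore at most $\theta/(\eta/2)=1/\lambda$. ∎

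The expected number of good centers is at least $\lambda$, and $R=o(\lambda)$. So there are at least $R$ good centers, except with probability $\mathrm{negl}$. Given this, the first $R$ of them are independent and uniform among the good addresses. Consider the tuple that pairs them with their true messages. By Claim 3.6, some direction receives at least $2C+1$ wrong votes with probability at most
$$L\cdot2^R\lambda^{-(2C+1)}\le\frac2\lambda\left(\frac{16}{\lambda}\right)^C\le\frac2\lambda.$$
Otherwise this tuple yields the payload. ∎

## 4 A class that is learnable with queries

Let $b=\lceil\log_2(4\lambda)\rceil$, $\beta=2^{-b}$, and $H=\lambda/\beta+1=\Theta(\lambda^2)$. For $z=(z_1,\dots,z_{H-1})$ with $z_j\in\{0,1\}^b$, define the *level* $\mathrm{lev}(z)$ as the least $j$ with $z_j=0^b$, or as $H$ if there is no such $j$. For uniform $z$ and $p\in[H]$,
$$\mu_p:=\Pr[\mathrm{lev}(z)\ge p]=(1-\beta)^{p-1},\qquad\text{so}\qquad\mu_H\le e^{-\lambda}.$$

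Given $K\in\mathbb F$, set $K_H=K$, and let $K_{p-1}$ be the payload of $\mathrm{Tab}(K_p)$. Write $M_p$ for the messages of $\mathrm{Tab}(K_p)$, and define
$$\phi_K(z,w,r)=\langle M_{\mathrm{lev}(z)}(w),r\rangle,\qquad\mathcal C_L=\{\phi_K:K\in\mathbb F\}.$$
The input length is $n=(H-1)b+\lambda+m=\Theta(L\lambda^{13})$. Given $K$, the function $\phi_K$ can be evaluated in time $\mathrm{poly}(n)$.

**Theorem 4.1 (Learning with queries).** *The class $\mathcal C_L$ has a $(1+1/\lambda,\;O(L\lambda^{25}))$-learner. It makes its queries in two rounds and uses $O(\lambda/\varepsilon^2)$ random examples.*

*Proof.* If $\varepsilon<2e^{-\lambda}$, minimize the empirical error over all $2^\lambda\le2/\varepsilon$ members of the class. Assume from now on that $\varepsilon\ge2e^{-\lambda}$.

For $p\in[H]$, $\kappa\in\mathbb F$, and $y\in\{0,1\}$, define a hypothesis $h_{p,\kappa,y}$ as follows. On levels below $p$, it uses the tables generated from $K_{p-1}=\kappa$. On all other levels, it outputs $y$.

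> **Algorithm 2: agnostic learning of $\mathcal C_L$**
>
> 1. For each $p\in[H]$, draw $\lambda/\eta$ uniform strings $z$ of level $p$. Run Algorithm 1 on all the functions $f(z,\cdot,\cdot)$ in parallel.
> 2. For each value $\kappa$ returned at level $p$, take $h_{p,\kappa,0}$ and $h_{p,\kappa,1}$ as candidates. Add the two constant functions.
> 3. Output the candidate with the least error on $O(\lambda/\varepsilon^2)$ fresh random examples.

There are $O(\lambda^4)$ calls to Algorithm 1, which gives the query bound. There are $\mathrm{poly}(L)=2^{o(\lambda)}$ candidates. By Hoeffding's inequality, the output is within $\varepsilon/2$ of the best candidate, except with probability $\mathrm{negl}$. It remains to show that, with probability $1-o(1)$, some candidate has error at most $(1+1/\lambda)\,\mathrm{opt}(f)+e^{-\lambda}$.

Let $\phi_K$ attain $\mathrm{opt}(f)$. Call a level *live* if $f$ and $\phi_K$ have correlation at least $4\eta$ on it. If no level is live, then $\mathrm{opt}(f)\ge(1-4\eta)/2$, and a constant function with error at most $1/2$ suffices.

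Otherwise, let $p$ be the highest live level. For at least a $2\eta$ fraction of its strings $z$, the function $f(z,\cdot,\cdot)$ has correlation at least $2\eta$ with the function of $\mathrm{Tab}(K_p)$. Step 1 draws such a string except with probability $\mathrm{negl}$. By Lemma 3.5, it then finds $K_{p-1}$ with probability at least $1-3/\lambda$.

Let $\xi=\Pr[f\ne\phi_K\text{ and }\mathrm{lev}<p]$. For the better choice of $y$, the error of $h_{p,K_{p-1},y}$ is at most $\xi+\mu_p/2$. If $p=H$, this is at most $\mathrm{opt}(f)+e^{-\lambda}$. If $p<H$, then no higher level is live, so
$$\mathrm{opt}(f)\ge\xi+(1-4\eta)(1-\beta)\frac{\mu_p}{2}\ge\Bigl(1-\frac1{2\lambda}\Bigr)\Bigl(\xi+\frac{\mu_p}{2}\Bigr).$$
Since $(1-1/(2\lambda))^{-1}\le1+1/\lambda$, the proof is complete. ∎

## 5 Lower bounds for verification

**Theorem 5.1 (Verification needs queries).** *Fix a constant $\varepsilon<1/2$. Let $[\mathcal P,\mathcal V]$ be a polynomial-time protocol in which $\mathcal V$ makes at most $k$ queries. Suppose that, for every $f$, the verifier rejects $\mathcal P$ with probability at most $1/3$. Then there is a polynomial-time prover $\mathcal P^*$ such that, for uniform $K$ and $f=\phi_K$,*
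$$\Pr\bigl[\mathcal V\text{ outputs some }h\text{ with }\mathrm{err}(h,f)>\varepsilon\bigr]\ge\frac23-\frac{Hk}{L}-\mathrm{negl}.$$
*Consequently, for every $\alpha\ge1$, every $(\alpha,\varepsilon,k)$-verification protocol for $\mathcal C_L$ has $k>L/(4H)$.*

Since $n=\Theta(L\lambda^{13})$, the learner makes $O(n\lambda^{12})$ queries and the verifier needs $\Omega(n/\lambda^{15})$. Taking $L=\lambda^{\lceil15/\delta\rceil}$ gives the first part of Theorem 1.2. The second choice in Fact 3.4 has $\lambda=\mathrm{polylog}\,n$ and gives the second part.

### 5.1 The cheating prover

We first describe how the prover answers queries to a single table.

> **Strategy 3: forging a table**
>
> 1. Choose $i^*\in[L]$ and $\Delta\in\mathbb F$ uniformly.
> 2. On a query $(w,r)$, let $x$ be the position of $w$ in direction $i^*$. If this is the first query to an address of $\mathrm{cell}_{i^*}(w)$, record $x$ as the *anchor* of that cell.
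> 3. Let $x_0$ be the anchor of the cell. Form $M'(w)$ from $M(w)$ by adding $(x-x_0)\Delta$ to $\mathrm{tag}_{i^*}(w)$. Answer $\langle M'(w),r\rangle$.

The prover $\mathcal P^*$ runs $\mathcal P$ and answers its queries with an independent copy of Strategy 3 for each level. It reads the true message at an address with $m$ queries to $f$, and it recognizes cells by their lists of addresses. Hence it runs in polynomial time and does not need $K$.

To analyze one level, we treat everything else as an *environment*. This is a randomized procedure that receives a value $\kappa\in\mathbb F$, makes at most $T$ *touches*, and outputs a bit. A touch at an address $w$ is one of the following:

- a *prover query* $(w,r)$;
- a *verifier query* $(w,r)$, of which there are at most $k$;
- an *example*, for which $(w,r)$ is drawn uniformly and given to the environment.

Each touch is answered with one bit. The last two kinds are called *verifier touches*. We compare two experiments on an ideal table.

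- In $\mathsf{Honest}$, the value $\kappa$ is uniform and independent of the table. All touches are answered by the function of the table.
- In $\mathsf{Forged}$, the value $\kappa$ is the payload. Verifier touches are answered by the function of the table, and prover queries are answered by Strategy 3.

Let $w$ be an address that receives a verifier touch. Define $B(w)$ as the set of directions $i$ such that another address of $\mathrm{cell}_i(w)$ is touched before the first prover query at $w$. If there is no prover query at $w$, a touch at any time counts. The set of *tested directions* is $B=\bigcup_wB(w)$.

**Lemma 5.2 (Forgery is visible only in tested directions).** *For every environment,*
$$\bigl|\Pr[\mathsf{Forged}=1]-\Pr[\mathsf{Honest}=1]\bigr|\le\frac{\mathbb E\,|B|}{L},$$
*where the expectation is taken in $\mathsf{Honest}$.*

**Lemma 5.3 (Few directions are tested).** *In $\mathsf{Honest}$, we have $\Pr[|B|>k]\le11(TLD)^2/2^\lambda$.*

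We first derive the theorem and then prove the two lemmas.

*Proof of Theorem 5.1.* Append a test to the interaction. It draws $\lambda$ fresh examples, and it outputs $1$ if $\mathcal V$ has output a hypothesis that errs on at least a $(\varepsilon+1/2)/2$ fraction of them.

For $0\le p\le H$, define an experiment $\mathsf{Hyb}_p$ as follows. The levels above $p$ use independent ideal tables, and queries of $\mathcal P$ to these levels are answered truthfully. The levels up to $p$ are generated from an independent uniform seed $K_p$, and queries of $\mathcal P$ to these levels are answered by Strategy 3. The verifier and the test always receive true values. Thus $\mathsf{Hyb}_H$ is the interaction with $\mathcal P^*$ on a random $\phi_K$.

**Claim 5.4.** *For every $p\in[H]$, we have $|\Pr[\mathsf{Hyb}_p=1]-\Pr[\mathsf{Hyb}_{p-1}=1]|\le k/L+\mathrm{negl}$.*

*Proof.* Consider the environment that runs $\mathcal P$, $\mathcal V$, and the test, and handles the levels as follows.

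- It generates the levels below $p$ from $K_{p-1}=\kappa$, and forges the answers to $\mathcal P$ there.
- It simulates ideal tables above level $p$ by sampling their entries when first needed.
- It turns each query or example of level $p$ into the corresponding touch.

This environment runs in time $\mathrm{poly}(L)$, and its $\mathsf{Honest}$ experiment is $\mathsf{Hyb}_{p-1}$. Its $\mathsf{Forged}$ experiment becomes $\mathsf{Hyb}_p$ when the ideal table is replaced by $\mathrm{Tab}(K_p)$. The seed $K_p$ is used nowhere else, so admissibility shows that this replacement changes the output probability by $\mathrm{negl}$. Finally, $TLD=2^{o(\lambda)}$, so Lemmas 5.2 and 5.3 bound the difference between $\mathsf{Forged}$ and $\mathsf{Honest}$ by $k/L+\mathrm{negl}$. ∎

In $\mathsf{Hyb}_0$, the honest prover and the verifier have access to the same function, which is chosen before they start. Hence $\mathcal V$ outputs a hypothesis with probability at least $2/3$.

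Now consider a test example $(z,w,r)$ in $\mathsf{Hyb}_0$. Except with probability $\mathrm{negl}$, no address of $\mathrm{cell}_1(w)$ at its level has been touched before, and $r$ is nonzero on the field holding $\mathrm{tag}_1(w)$. In that case, the unused offset of this cell makes the label uniform, even given the past and $(z,w,r)$. The number of test errors is therefore within total variation distance $\mathrm{negl}$ of $\mathrm{Bin}(\lambda,1/2)$. By Hoeffding's inequality, $\Pr[\mathsf{Hyb}_0=1]\ge2/3-\mathrm{negl}$.

Summing Claim 5.4 over the levels gives $\Pr[\mathsf{Hyb}_H=1]\ge2/3-Hk/L-\mathrm{negl}$. A hypothesis of error at most $\varepsilon$ makes the test output $1$ with probability $\mathrm{negl}$, which proves the displayed bound.

If $k\le L/(4H)$, this bound exceeds $1/3$, and so the same is true for some fixed $K$. Since $\mathrm{opt}(\phi_K)=0$, soundness fails for every $\alpha$. ∎

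### 5.2 Forgery is visible only in tested directions

*Proof of Lemma 5.2.* We introduce a third experiment, $\mathsf{Global}$. It is the same as $\mathsf{Forged}$, except that Strategy 3 answers *all* touches. In particular, the first touch of any kind in a cell sets its anchor.

We first compare $\mathsf{Global}$ with $\mathsf{Honest}$. Fix $i^*$ and the bijections. In $\mathsf{Global}$, the tag used at position $x$ of cell $c$ in direction $i^*$ is
$$a_{i^*}(c)+x\,s_{i^*}+(x-x_0)\Delta=a'(c)+x\,s'_{i^*},$$
where $a'(c)=a_{i^*}(c)-x_0\Delta$ and $s'_{i^*}=s_{i^*}+\Delta$. Put $s'_i=s_i$ for $i\ne i^*$.

The map $(s_1,\dots,s_L,\Delta)\mapsto(s'_1,\dots,s'_L,\kappa)$ is a bijection of $\mathbb F^{L+1}$, because $\Delta=\sum_is'_i-\kappa$. Thus the new slopes and $\kappa$ are independent and uniform. Next, we may sample $a_{i^*}(c)$ when its cell is first touched. At that moment $x_0$ is already determined, so $a'(c)$ is uniform and independent of everything sampled so far.

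It follows that, for every value of $i^*$, the bijections and the run have the same joint distribution in $\mathsf{Global}$ as in $\mathsf{Honest}$. In particular, $B$ is independent of $i^*$ in $\mathsf{Global}$, and $\Pr[i^*\in B]=\mathbb E|B|/L$.

We now run $\mathsf{Global}$ and $\mathsf{Forged}$ with the same randomness. Suppose that $i^*\notin B$ in the $\mathsf{Global}$ run, and consider a cell in direction $i^*$.

- If the cell receives no verifier touch, the two rules for setting its anchor agree.
- Otherwise, let $w$ be any address of the cell that receives a verifier touch. Since $i^*\notin B(w)$, the address $w$ is the first one touched in the cell. If the cell receives prover queries, the first of them is also at $w$. So the anchors again agree, and the forged message at $w$ is the true one.

Each answer in the $\mathsf{Global}$ run is therefore the answer that $\mathsf{Forged}$ gives after the same history. By induction on the touches, the two runs coincide whenever $i^*\notin B$. ∎

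### 5.3 Few directions are tested

A verifier query may combine bits from all $L$ parts of a message, so it cannot be assigned to a single direction. We handle this by guessing the verifier's answers at one address at a time.

*Proof of Lemma 5.3.* We may assume that $TLD\le2^\lambda/11$, since otherwise the bound is trivial.

Say that a touch at $w$ *exposes* those of $\mathrm{cell}_1(w),\dots,\mathrm{cell}_L(w)$ that are not yet exposed, in this order. There are at most $TL$ exposures, and the run depends on the bijections only through the exposed cells.

When a touch at $w$ exposes a cell in direction $i$, its other $D-1$ members form a uniform subset of the addresses that differ from $w$ and lie in no exposed cell of direction $i$. There are at least $2^\lambda-TD\ge2^{\lambda-1}$ such addresses. Hence, conditioned on the past, every fixed address $w'\ne w$ satisfies
$$\Pr[w'\text{ lies in the newly exposed cell}]\le2D/2^\lambda.\tag{2}$$

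A direction $i$ is *old* for $w$ if $\mathrm{cell}_i(w)$ is exposed before the first touch at $w$. A direction in $B(w)$ that is not old is a *hit* for $w$. We exclude three events.

**Event 1.** A newly exposed cell contains an address, other than the one being touched, that lies in an earlier exposed cell. The exposed cells cover at most $TLD$ addresses. By (2), this event has probability at most $2(TLD)^2/2^\lambda$.

**Event 2.** The address of an example lies in an earlier exposed cell. This has probability at most $T^2LD/2^\lambda$.

**Event 3.** For some $j\le T$ and $t\ge1$, the $j$th distinct address touched has at least $t$ hits and receives at most $t$ verifier touches.

To bound Event 3, fix $j$ and $t$, and call this address $w$. Modify the run from the moment that $w$ is determined. Verifier touches at $w$ now expose nothing and are answered by independent fair bits. The run stops at a prover query at $w$, or at the $(t+1)$st verifier touch at $w$.

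Fix the table and all other randomness. With probability at least $2^{-t}$, the fair bits equal the true answers, and then the modified run is a prefix of the original one. If the event for $(j,t)$ occurs in the original run, this prefix contains all hits for $w$. Each hit is then the exposure, by a touch at another address, of a cell containing $w$.

Inequality (2) also holds in the modified run. So at least $t$ such exposures occur with probability at most $\binom{TL}{t}(2D/2^\lambda)^t$. Multiplying by $2^t$ and summing over $j$ and $t$, Event 3 has probability at most
$$T\sum_{t\ge1}\Bigl(\frac{4TLD}{2^\lambda}\Bigr)^t\le\frac{8T^2LD}{2^\lambda}.$$

The three probabilities sum to at most $11(TLD)^2/2^\lambda$. Suppose that none of the events occurs, and let $w$ receive $k_w\ge1$ verifier touches. Since Event 3 fails, $w$ has at most $k_w-1$ hits. Since Event 1 fails, $w$ has at most one old direction. Since Event 2 fails, an example at $w$ must be the first touch at $w$, and in that case $w$ has no old direction.

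Whether or not $w$ is the address of an example, $|B(w)|$ is therefore at most the number of verifier *queries* at $w$. Summing over $w$ gives $|B|\le k$. ∎

## 6 Extensions and limits of our lower bound

### 6.1 Nonadaptive learners

We use the strong RSA assumption [BP97] for safe primes. It states that one can efficiently sample a product $N$ of two distinct $\lambda$-bit safe primes with the following property. Given $N$ and a uniform $u\in\mathbb Z_N^*$, every polynomial-time algorithm finds $e>1$ and $v$ with $v^e=u$ only with probability $\mathrm{negl}$. This assumption implies that one-way functions exist.

The class below is indexed by $N$, which all parties receive as input. Its domain is an explicit finite set with the uniform distribution, and running times are polynomial in $\lambda$.

**Theorem 6.1 (Nonadaptive learners).** *Under the strong RSA assumption for safe primes, there is a family $(\mathcal C_N)$ with a $(1+1/\lambda,\mathrm{poly}(\lambda))$-learner whose queries are nonadaptive. For every $\alpha\ge1$ and every constant $\varepsilon<1/2$, the family has no $(\alpha,\varepsilon,0)$-verification protocol.*

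The idea is to use public cells that are easy to sample as a whole, but hard to complete from a given random member.

*Proof.* Let $(e_x)_{x\in X}$ be the first $D$ odd primes. For large $\lambda$, they are coprime to $|\mathbb Z_N^*|$. Take $X\times\mathbb Z_N^*$ as the set of addresses, and use a single direction. The address $(x,u)$ has position $x$ in the cell named $u^{e_x}$, so each cell has exactly one address at each position.

The message at $(x,u)$ is only the tag $a(u^{e_x})+xs$. The offsets $a$ and the slope $s$ are generated from the seed by a pseudorandom function, and the payload is $s$. Build $\mathcal C_N$ from these tables using the levels of Section 4.

*The learner.* We replace Algorithm 1. Let $E=\prod_xe_x$. For uniform $v\in\mathbb Z_N^*$, the addresses $(x,v^{E/e_x})$ for $x\in X$ form the cell named $v^E$, which is a uniformly random cell. Draw $\lambda/\eta$ cells in this way, and apply Lemma 3.1 at each of their addresses. Output the slope of every line through two listed points at distinct positions of one cell. All queries are nonadaptive.

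Suppose the input has correlation at least $2\eta$ with the function of the table. Then at least an $\eta$ fraction of the addresses have correlation at least $\eta$. Hence at least an $\eta-1/D\ge\eta/2$ fraction of the cells contain two such addresses, and $s$ is output except with probability $\mathrm{negl}$. The proof of Theorem 4.1 now applies with this procedure in place of Algorithm 1.

*The lower bound.* Sample $N$ at the start of each hybrid. The proof of Lemma 5.2 holds for any fixed partition into cells, since it uses only the uniformity of the offsets and slopes. It therefore applies here with $L=1$. In place of Lemma 5.3, we show that $\Pr[B\ne\emptyset]=\mathrm{negl}$ for every efficient environment with $k=0$.

If $B\ne\emptyset$, the run contains an example at some $(x,u)$ and a touch at some $(x',u')$ with $x'\ne x$ and $(u')^{e_{x'}}=u^{e_x}$. Choose integers $i,j$ with $ie_x+je_{x'}=1$. Then
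$$\bigl((u')^iu^j\bigr)^{e_{x'}}=u^{ie_x+je_{x'}}=u.$$
The experiment $\mathsf{Honest}$ can be simulated efficiently from $N$ alone. Plant a strong RSA challenge in a uniformly chosen one of its at most $T$ examples. This solves the challenge with probability at least $\Pr[B\ne\emptyset]/T$, so $\Pr[B\ne\emptyset]=\mathrm{negl}$.

Claim 5.4 thus holds with difference $\mathrm{negl}$, and the rest of the proof of Theorem 5.1 is unchanged. For random $N$ and $K$, the verifier outputs a hypothesis of error greater than $\varepsilon$ with probability at least $2/3-\mathrm{negl}$. This contradicts soundness. ∎

### 6.2 When delegation is possible

The lower bound fails under each of the following changes.

**No computational hardness.** With an unbounded honest prover, the protocol of [GJK+24] applies to our classes. If $\mathsf P=\mathsf{NP}$, the verifier can minimize the empirical error itself.

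**Two competing provers.** Suppose there are two provers, one of which is honest. The refereed query delegation lemma of Canetti, Linder, and Wagaman [CLW25] lets the verifier obtain correct answers to any sequence of queries to a deterministic oracle while making at most one query itself. Applied to Theorem 4.1, it gives a protocol for $\mathcal C_L$ with one verifier query, where a single prover requires $n^{1-\delta}$.

**A prover without memory.** Suppose the prover must answer according to a function $g$ fixed in advance. The verifier compares $g$ with $O(1/\varepsilon)$ examples, rejects on any mismatch, and otherwise runs the learner on $g$. If $\mathrm{err}(g,f)>\varepsilon$, it rejects with high probability. Otherwise a successful run of the learner has error at most $\alpha(\mathrm{opt}(f)+\varepsilon)+2\varepsilon$.

Our classes are cryptographic constructions, and our learners are improper and lose a factor $1+1/\lambda$. We do not know whether a natural class exhibits the same separation, or whether Theorem 6.1 follows from one-way functions alone.
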